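# Sublinear Reconstruction via the Reed-Muller Sieve beyond the Square Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reed-Muller sieve is a deterministic sensing matrix with $N=2^m$ rows and $\mathcal C=N^{r+1}$ columns. Its fast decoders stop at sparsity $k\approx\sqrt N$, and the decoders known to go further examine every column. This paper gives a decoder that is sublinear in $\mathcal C$ beyond that point. For $k=N^\kappa$ with $\frac12\le\kappa<1$, and noise energy at most a constant times $k|\alpha_{\min}|^2$, it identifies a random support in $Nk^r\mathcal C^{o(1)}$ operations. For the full second order code, $\mathcal C^{\kappa^2+o(1)}$ operations suffice. Recovery holds for every $r\ge1$ whenever $k\lesssim N/\log\mathcal C$ and $|\alpha_{\min}|\gtrsim\sigma\sqrt{\log\mathcal C}$, a pair of conditions that is optimal up to constants. The signal entries need not be random or of comparable size, and their dynamic range enters the cost only through its logarithm.

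## I. Introduction

Model selection in compressed sensing asks for the support of a $k$-sparse vector $\alpha\in\mathbb C^{\mathcal C}$, given $N$ noisy measurements $f\approx\Phi\alpha$. When the columns of $\Phi$ come from an algebraic code, $\mathcal C$ can be far too large to enumerate. The structure of the code must then be used to find the support without visiting every column.

For second order Reed-Muller codes, the shift-and-multiply algorithm of [2], [3] does this when $k=O(\sqrt N)$, and it underlies the multiple access scheme of [4]. To pass $\sqrt N$, Calderbank, Howard and Jafarpour [1] average over all shifts. This amounts to correlating $f$ with every column. They report complexity $N\mathcal C$, which Hadamard transforms reduce to $\mathcal C\log\mathcal C$.

The main theorem of [1] requires $\|\alpha\|^2/|\alpha_{\min}|^2\lesssim N/(4^r\sqrt{\log\mathcal C})$. It therefore loses a factor $4^r$, excludes the full code, and restricts the dynamic range. As printed it is also too optimistic, as Section VI shows. A valid theorem of the same kind is due to Bajwa, Calderbank and Jafarpour [5], who require $\|\alpha\|^2/|\alpha_{\min}|^2\lesssim1/(\mu^2\log\mathcal C)$ for coherence $\mu$. The LASSO guarantees of [6], [7] allow any dynamic range, but they assume random signs and small coherence. All of these methods cost at least $\mathcal C$.

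List decoding does not close the gap. The algorithm of [8] treats the Kerdock and Hankel codes when $k$ is a small power of $N$. Quadratic Goldreich-Levin algorithms either cost $k^{O(\log k)}$ at correlation $k^{-1/2}$ [9] or lose a power of the correlation [10]. I know of no earlier guarantee for the sieve that is sublinear in $\mathcal C$ when $k=N^\kappa$ and $\kappa>\frac12$.

This paper supplies one for every $\kappa<1$. For example, when $k=N^{3/4}$ and $r=3$, the cost falls from $N^5$ in [1], or $N^{4+o(1)}$ with fast transforms, to $N^{3.25+o(1)}$. For the full code it falls to $\mathcal C^{9/16+o(1)}$. The same theorem removes the factor $4^r$, allows an exponentially large dynamic range, and lowers the squared error from $k\sigma^2\log\mathcal C$ to $(k+\log\mathcal C)\sigma^2$.

The decoder thresholds iteratively. In each round it raises the correlation function of the residual to the power $r$, which makes that function nearly sparse, and it locates the peaks by hashing [11], [12]. The hash values are assembled from $r$-tuples of measurements, a device borrowed from fast correlation attacks on stream ciphers [13]. The main difficulty is that every residual depends nonlinearly on the support. It is overcome by a Bernstein inequality that holds along the whole iteration.

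## II. The Signal Model and Four Inequalities

The signal $\alpha$ takes *fixed* nonzero complex values $\alpha_1,\dots,\alpha_k$ at uniformly random distinct positions $Q_1,\dots,Q_k$, which form the support $S$. The measurements are
$$f=\Phi(\alpha+\varsigma)+e .$$
The vectors $\varsigma$ and $e$ are independent of each other and of the positions. Their entries are iid centered Gaussian, real or circular complex, with variances $\sigma_d^2$ and $\sigma_m^2$. Put
$$a=|\alpha_{\min}|=\min_j|\alpha_j|,\qquad \sigma^2=\sigma_m^2+\tfrac{\mathcal C}{N}\sigma_d^2,\qquad L=\log\mathcal C .$$
The decoder is given $k$ and a *load* $K$ satisfying
$$k+\frac{N\sigma^2}{a^2}\le K\le\frac{cN}{L},\tag{1}$$
where $c$ is a small absolute constant. This forces $N\ge1/c$, so $m$ may be assumed large.

An estimate holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, it fails with probability at most $\mathcal C^{-A}$ once $c$ is small enough. Its implied constants may depend on $A$ but not on $c$. Any $\mathcal C^{O(1)}$ such estimates hold simultaneously w.o.p. Only one value of $A$ is needed in the end, so the final constants are absolute.

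The following known inequalities will be used.

**Proposition 1.** Let $X_1,X_2,\dots$ be finitely many independent random elements, and let $(X_i')$ be an independent copy.

- **(T1)** [14] If the $X_i$ are positive semidefinite matrices of order at most $\mathcal C$ and norm at most $b$, then w.o.p. $\|\sum X_i\|=O(\|\sum\mathbb EX_i\|+bL)$.
- **(T2)** [15] There is an absolute constant $c_0$ such that, for functions $f_{ij}$ with values in a normed space,
$$\Pr\Big[\big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\big\|\ge t\Big]\le c_0\Pr\Big[c_0\big\|\sum_{i\ne j}f_{ij}(X_i,X_j')\big\|\ge t\Big].$$
- **(T3)** [16] Let $W$ be a bounded real function of the $X_i$. Let $W^{(i)}$ be its value when $X_i'$ replaces $X_i$, and put $\Gamma(W)=\sum_i(W-W^{(i)})^2$. Then $\operatorname{Var}W\le\frac12\mathbb E\Gamma(W)$, and $\operatorname{Ent}(e^{\lambda W})\le\lambda^2\mathbb E[\Gamma(W)e^{\lambda W}]$ for $\lambda\ge0$.
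- **(T4)** [17] If $X_1,\dots,X_k\in\ell_p$, $p\ge2$, have norm at most $b$, then w.o.p. $\|\sum(X_i-\mathbb EX_i)\|_p=O(b\sqrt{pkL})$.

Gaussian concentration [16] is also used: a $1$-Lipschitz function of a standard Gaussian vector is w.o.p. within $O(\sqrt L)$ of its mean.

## III. The Punctured Reed-Muller Sieve

Let $m$ be odd and $1\le r\le(m-1)/2$, so that $m\le L\le m^2$. (For $r=0$ the sieve is square.) Identify $\mathbb F_2^m$ with the field $\mathbb F_N$. The Delsarte-Goethals set $\mathcal D=DG(m,r)$ consists of the $\mathcal C=N^{r+1}$ binary symmetric matrices of the forms
$$\operatorname{Tr}\Big(\zeta_0xy+\sum_{t=1}^r\zeta_t\big(xy^{2^t}+x^{2^t}y\big)\Big),\qquad\zeta_t\in\mathbb F_N .$$
The normalized sieve $\Phi$ has columns $\varphi_Q(x)=N^{-1/2}\imath^{xQx^\top}$, $Q\in\mathcal D$, with exponents computed modulo $4$. Nonzero members of $\mathcal D$ have rank at least $m-2r$, and
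$$|\varphi_Q^\dagger\varphi_{Q'}|\le2^{-\operatorname{rank}(Q+Q')/2}\tag{2}$$
(see [3], [7]).

The space $\mathcal D$ is the direct sum of the Kerdock set $DG(m,0)$, in which each main diagonal occurs exactly once, and the space $H\cong\mathbb F_2^{rm}$ defined by $\zeta_0=0$. A matrix $P\in H$ has zero diagonal. Hence
$$\varphi_{Q+P}=\chi_P\,\varphi_Q,\qquad\chi_P(x)=(-1)^{\sum_{i<j}P_{ij}x_ix_j}=(-1)^{s(x)\cdot P}.$$
The last equality defines the *signature* $s(x)\in\mathbb F_2^{rm}$ of row $x$. Below, "coset" means one of the $N$ cosets of $H$ in $\mathcal D$.

**Lemma 1.** (i) If $j\le r$ and $\sum_{i\le j}x_i\wedge y_i\ne0$, then $P\mapsto\sum_ix_iPy_i^\top$ is a nonzero functional on $H$.

(ii) If $1\le p\le r$ is an integer and $|\omega_x|\le1$ for all $x$, then
$$\mathbb E_{P\in H}\Big|\sum_x\omega_x\chi_P(x)\Big|^{2p}\le N^p\prod_{i=1}^p(1+2^i).$$

*Proof.* (i) Take a representation with $j$ minimal, so that $x_1,y_1,\dots,x_j,y_j$ are independent over $\mathbb F_2$. If the functional vanishes, then $\sum_i(x_iy_i^{2^t}+x_i^{2^t}y_i)=0$ for $1\le t\le r$. Squaring these identities repeatedly shows that the vectors
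$$(x_1^{2^t},y_1^{2^t},\dots,x_j^{2^t},y_j^{2^t}),\qquad0\le t\le j,$$
are pairwise orthogonal for the standard symplectic form on $\mathbb F_N^{2j}$. They are independent, being $j+1\le 2j$ rows of a nonsingular Moore matrix. But a totally isotropic subspace has dimension at most $j$.

(ii) Expand the power. Every product of characters has mean $0$ or $1$, so the moment is largest when all $\omega_x=1$. By (2) it is then at most $N^p\,\mathbb E|\ker P|^p$.

Let $U$ be a subspace of dimension $j\le p$. By (i), the space $U\wedge\mathbb F_2^m$, of dimension $jm-j(j+1)/2$, embeds in the dual of $H$. Thus $\Pr[U\subseteq\ker P]=N^{-j}2^{j(j+1)/2}$. At most $\binom pj_2N^j$ of the $p$-tuples of vectors have rank $j$. The Gaussian binomial theorem now gives
$$\mathbb E|\ker P|^p\le\sum_j\binom pj_22^{j(j+1)/2}=\prod_{i=1}^p(1+2^i).\qquad\blacksquare$$

The sieve is not a tight frame, and some of its rows have nonzero mean. As in [7], the offending rows are discarded. The decoder does this, so the sensing matrix is unchanged. Write $|\cdot|$ for Hamming weight, and let $X$ be the set of rows $x$ such that
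$$s(x)\ne0\qquad\text{and}\qquad\sum_{x'\ne x,\ s(x')=s(x)}2^{-|x+x'|/2}\le1 .$$
Put $n=|X|$. Let $\Psi$ have the unit columns $\psi_Q=\sqrt{N/n}\,\varphi_Q|_X$, and let $G(Q,Q')=\psi_Q^\dagger\psi_{Q'}$.

**Lemma 2.** The set $X$ can be computed in $NL^{O(1)}$ operations, and the following hold.

(a) $|G(Q,Q')|\le2^{-\operatorname{rank}(Q+Q')/2}+3N^{-1/5}$.

(b) $\|\Psi\|^2\le3\mathcal C/N$.

(c) On every coset $J$, the function $G(Q,\cdot)$ has mean $0$ and mean square at most $4/N$, and $\big\||G(Q,\cdot)|^2\big\|_{\ell_r(J)}\le4N^{1/4}$.

*Proof.* The sum $s(x+v)+s(x)+s(v)$ represents the functional $P\mapsto xPv^\top$. By Lemma 1(i), for each $v\ne0$ at most two $x$ satisfy $s(x+v)=s(x)$. So there are at most $2N$ ordered pairs of distinct rows with equal signature, and $X$ can be found by sorting.

It also follows that $O(\sqrt N)$ rows have signature $0$, and that at most
$$2\sum_v2^{-|v|/2}=2(1+2^{-1/2})^m\le2N^{0.78}$$
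rows violate the second condition. Hence $N-n\le N^{4/5}$, and (2) gives (a).

The $(x,x')$ entry of $(n/\mathcal C)\Psi\Psi^\dagger$ is $\mathbb E_Q\,\imath^{xQx^\top-x'Qx'^\top}$. Averaging over $H$ shows that it vanishes unless $s(x)=s(x')$. A Kerdock matrix is a linear function of its diagonal $\delta$, so on the Kerdock set the exponent is $\sum_l\delta_l(x_l-x_l'+2b_l)$ for certain bits $b_l$. The average over $\delta$ factors, and each $l$ with $x_l\ne x'_l$ contributes modulus $2^{-1/2}$. The entry therefore has modulus at most $2^{-|x+x'|/2}$. Gershgorin's theorem gives $\|\Psi\|^2\le2\mathcal C/n$, which implies (b).

The mean in (c) vanishes because $s(x)\ne0$ on $X$. The other two bounds are Lemma 1(ii) with $p=1$ and $p=r$, using $\prod_{i\le r}(1+2^i)\le3\cdot2^{r(r+1)/2}$ and $2^{(r+1)/2}\le(2N)^{1/4}$. $\blacksquare$

### A. Noise after Puncturing

Write $\tilde f=\sqrt{N/n}\,f|_X=\Psi\alpha+u$.

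**Lemma 3.** The vector $u$ is the image of a standard real Gaussian vector under a real-linear map of norm at most $\sqrt3\sigma$. Its law is invariant under multiplication by each $\chi_P$. W.o.p. $\|u\|=O(\sigma\sqrt N)$ and
$$\max_Q|\psi_Q^\dagger u|=O(\sigma\sqrt L)\le a/100 .\tag{3}$$

*Proof.* Since $u=\Psi\varsigma+\sqrt{N/n}\,e|_X$, the norm bound follows from Lemma 2(b). Multiplication by $\chi_P$ permutes the columns of $\Psi$ and changes signs in $e$. The rest follows from Gaussian concentration and $\sigma^2L\le ca^2$. $\blacksquare$

## IV. The Power Sieve Algorithm

Fix a $C^2$ piecewise polynomial $\beta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,0.75]$ and $1$ on $[0.85,\infty)$. Define the smoothed hard threshold $\eta_\tau(w)=w\,\beta(|w|/\tau)$. It satisfies $|w-\eta_\tau(w)|\le0.85\tau$. The outer loop below is a variant of iterative hard thresholding [18].

**Algorithm 1 (Power Sieve).**

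1. Set $z=0$, and let $\tau$ be the smallest number of the form $0.9^i$, $i\in\mathbb Z$, that is at least $2\|\tilde f\|$.
2. While $z$ has fewer than $k$ nonzero entries:
   - Form $\rho=\tilde f-\Psi z$, and write $F(Q)=\psi_Q^\dagger\rho$.
   - Use Lemma 4 to list the indices with $|F(Q)|\ge0.75\tau$.
   - For each $Q$ in the list or in $\operatorname{Supp}(z)$, replace $z_Q$ by $\eta_\tau(z_Q+F(Q))$.
   - Replace $\tau$ by $0.9\tau$.
3. Output $\hat S=\operatorname{Supp}(z)$. Let $\hat\alpha$ be the least squares coefficient vector of $\tilde f$ on $\Psi_{\hat S}$.

The main result is as follows.

**Theorem 1.** There are absolute constants $c,c_1>0$ with the following property. Let $1\le r\le(m-1)/2$, assume (1), and let $\|\alpha\|/a\le2^{\mathcal C}$. Put
$$B=\big(c_1L\,(K+L^2\sqrt N)\big)^r .$$
With probability at least $1-\delta$, Algorithm 1 outputs $\hat S=S$ after
$$N\,B\,L^{O(1)}\log(2\|\alpha\|/a)\tag{4}$$
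arithmetic operations, and
$$\|\hat\alpha-\alpha\|^2+\|\Phi(\hat\alpha-\alpha)\|^2\le c_1(k+L)\sigma^2.\tag{5}$$
Here $\delta=1/\mathcal C$ if $r\le m/2-6\log_2m$, and $\delta=\mathcal C^{-1+O((\log m)/m)}$ for the remaining $r$.

The proof compares Algorithm 1 with the iteration that updates all $\mathcal C$ coordinates:
$$z^0=0,\quad F_t=\Psi^\dagger(\tilde f-\Psi z^t),\quad z^{t+1}=\eta_{\tau_t}(z^t+F_t),\quad\tau_t=0.9^t\tau_0.\tag{6}$$
Let $d=\lceil5\log_2m\rceil$. Call the support *separated* if $\operatorname{rank}(Q_i+Q_j)\ge2d$ for all $i\ne j$.

**Theorem 2.** Under the hypotheses of Theorem 1, fix $\tau_0$ with $\|\alpha\|\le\tau_0\le N\|\alpha\|$. W.o.p., either the support is not separated or the following hold for all $t$ with $\tau_t\ge a$.

- **(R1)** $\|\Psi_S^\dagger\Psi_S-I\|\le0.01$.
- **(R2)** $|F_t(Q)|\le0.73\tau_t$ for $Q\notin S$. Moreover $\operatorname{Supp}(z^{t+1})\subseteq S$ and $\|\alpha-z^{t+1}\|_\infty\le\tau_{t+1}$.
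- **(R3)** $\sum_{Q\in J}|F_t(Q)|^{2r}\le B\,(0.75\tau_t)^{2r}$ for every coset $J$.

The proof of Theorem 2 occupies Section V. The next lemma turns (R3) into a fast search.

**Lemma 4.** Let $\rho\in\mathbb C^X$ and $\lambda>0$ be given, and suppose that $F=\Psi^\dagger\rho$ satisfies $\sum_{Q\in J}|F(Q)|^{2r}\le B\lambda^{2r}$ on every coset. In $NBL^{O(1)}$ operations, a randomized procedure produces a list that w.o.p. contains every $Q$ with $|F(Q)|\ge\lambda$ and no $Q$ with $|F(Q)|<0.98\lambda$.

*Proof.* Fix a coset $Q_0+H$ and put $\omega_x=\overline{\psi_{Q_0}(x)}\rho(x)$. Then
$$T(P):=F(Q_0+P)^r=\sum_v\hat T(v)(-1)^{v\cdot P},\qquad\hat T(v)=\sum_{s(x_1)+\dots+s(x_r)=v}\omega_{x_1}\cdots\omega_{x_r}.$$
Let $q$ be least with $2^q\ge10^7B$. For a uniformly random binary $q\times rm$ matrix $R$ and a uniformly random $b\in\mathbb F_2^{rm}$, define the bins
$$U_b(\ell)=\sum_{P:\,RP=\ell}T(P)(-1)^{b\cdot P}=\frac{N^r}{2^q}\sum_{w\in\mathbb F_2^q}(-1)^{w\cdot\ell}\,\hat T(b+R^\top w).\tag{7}$$

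*Cost of the bins.* The right side of (7) involves only those $r$-tuples of rows whose signature sum lies in $b+\operatorname{rowspace}(R)$. There are at most $N^r$ tuples and exactly $N^r$ possible sums. So, given $R$, the expected number of relevant tuples is at most $2^q$. If there are more than $100\cdot2^q$, abandon the pair $(R,b)$ and set its bins to zero. This has probability at most $0.01$.

To list the relevant tuples, sort the $\lceil r/2\rceil$-tuples by signature sum modulo the row space, and look up the partners of each $\lfloor r/2\rfloor$-tuple. This takes $(N^{\lceil r/2\rceil}+B)L^{O(1)}$ operations, and the same list serves all $N$ cosets. For each coset, evaluate the $\omega_x$ as needed and apply a Hadamard transform of length $2^q$. Since $B\ge N^{r/2}$, the bins of all cosets cost $NBL^{O(1)}$ in total.

*Accuracy of a bin.* Fix $P$. Every other index shares its bin with probability $2^{-q}$. By Markov's inequality, with probability at least $0.9$ over $R$, the other indices $P'$ in that bin satisfy $\sum|T(P')|^2\le10^{-6}\lambda^{2r}$. Call such an $R$ good for $P$. Distinct characters of $b$ are orthogonal. So for good $R$, with probability at least $0.98$ over $b$, the pair is not abandoned and
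$$|U_b(RP)-(-1)^{b\cdot P}T(P)|\le0.01\lambda^r.\tag{8}$$

*Location.* Let $\mathbf e_i$ be the $i$th unit vector. Suppose $|T(P)|\ge\lambda^r$ and (8) holds for both $b$ and $b+\mathbf e_i$. Then $\operatorname{Re}\big(U_{b+\mathbf e_i}(RP)\overline{U_b(RP)}\big)$ has sign $(-1)^{P_i}$. In every bin, read off a candidate bit by bit, taking a majority over $O(L)$ independent choices of $b$. Repeat with $O(L)$ independent matrices $R$. W.o.p. every $P$ with $|T(P)|\ge\lambda^r$ is among the $O(BL)$ candidates of its coset.

*Pruning.* Take $O(L)$ fresh pairs $(R,b)$. By (8), w.o.p. the median of $|U_b(RP)|$ is within $0.01\lambda^r$ of $|T(P)|$, for every $P$ and every coset. Keep the candidates whose median is at least $0.99\lambda^r$. Altogether $L^{O(1)}$ pairs $(R,b)$ are used. $\blacksquare$

*Proof of Theorem 1.* Every support is separated when $m-2r\ge2d$, and in particular when $r\le m/2-6\log_2m$. Otherwise $\mathcal C=N^{\Omega(m)}$. At most $N^{4d}$ matrices have rank below $2d$, so separation fails with probability at most $k^2N^{4d}/\mathcal C=\mathcal C^{-1+O((\log m)/m)}$. Assume that the support is separated. All other events below hold w.o.p.

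Apply Theorem 2 to each of the $O(m)$ powers of $0.9$ in $[\|\alpha\|,N\|\alpha\|]$. By (R1) and (3), $\|\Psi_S^\dagger\tilde f\|\ge0.98\|\alpha\|$, so $2\|\tilde f\|\ge\|\alpha\|$. Lemma 3 gives $\|\tilde f\|=O(\sqrt N\|\alpha\|)$. The initial threshold is therefore one of these powers.

By (R3), Lemma 4 and induction, Algorithm 1 reproduces (6). By (R2) it never leaves $S$, so it can stop only with $\hat S=S$. It has stopped once $\tau_{t+1}<a$, which takes $O(\log(N\|\alpha\|/a))$ rounds. Since $0.98\cdot0.75>0.73$, each list lies in $S$. The work in a round outside Lemma 4 is thus $kNL^{O(1)}$, and (4) follows.

Given the positions, (R1) and Lemma 3 show that $\hat\alpha-\alpha$ is the image of a standard Gaussian vector under a map of norm $O(\sigma)$ and real rank at most $2k$. Its norm is therefore $O(\sigma\sqrt{k+L})$. Next, $\Phi_S$ has squared Frobenius norm $k$, while (2) and separation give $\|\Phi_S\|^2\le1+k2^{-d}\le1+k/L$. Hence $\|\Phi(\hat\alpha-\alpha)\|$ has mean $O(\sigma\sqrt k)$ and Lipschitz constant $O(\sigma\sqrt{1+k/L})$. Gaussian concentration gives (5). $\blacksquare$

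**Remark 1.** Uniformly in $r$, $L^{O(r)}=\mathcal C^{o(1)}$. So for $K=N^\kappa$ with $\frac12\le\kappa<1$, and polynomially bounded dynamic range, the cost (4) is
$$NK^r\mathcal C^{o(1)}=\mathcal C^{\frac{1+\kappa r}{1+r}+o(1)}.$$
For small $c$, $NB\le\mathcal C$ throughout the range (1). By (R1), Richardson iteration converges geometrically to $\hat\alpha$ at $O(kN)$ operations per step.

For the full code the exponent can be lowered further by growing each matrix from its leading block, a search order also used in [8].

**Corollary 1.** Let $r=(m-1)/2$ and fix $0<\kappa<1$. If $k+N\sigma^2/a^2\le N^\kappa$ and $\|\alpha\|/a\le2^N$, then $S$ can be found in $\mathcal C^{\kappa^2+o(1)}$ operations with probability at least $1-\mathcal C^{-\kappa^2+o(1)}$.

*Proof.* Here $\mathcal D$ contains all binary symmetric matrices. For odd $p\le m$, keep the rows $x$ supported on the first $p$ coordinates and rescale by $\sqrt{N/2^p}$. The result is a measurement by the full sieve with $2^p$ rows and $\mathcal C_p=2^{p(p+1)/2}$ columns. The values $\alpha_j$ now sit at the leading $p\times p$ blocks of the $Q_j$. Both noises remain white, and $\sigma^2$ becomes $N\sigma^2/2^p$, so the load is unchanged.

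Let $p_0$ be the least odd integer with $c2^{p_0}\ge N^\kappa m^2$. Then $\mathcal C_{p_0}=\mathcal C^{\kappa^2+o(1)}$, and (1) holds for every $p\ge p_0$. The blocks are distinct except with probability at most $k^2/\mathcal C_p$, and they are uniform given that they are distinct.

Run Algorithm 1 for $p=p_0,p_0+2,\dots,m$, replacing Lemma 4 by direct evaluation of $F$. In the first run, evaluate all $\mathcal C_{p_0}$ columns. In each later run, evaluate only the at most $kN^2$ extensions of the blocks just found. These include the support, and by (R2) no other index reaches the threshold. Each run fails with probability at most $\mathcal C_p^{-1+o(1)}$, and the total cost is $\mathcal C_{p_0}N^{O(1)}$. $\blacksquare$

## V. The Sieving of Residuals

This section proves Theorem 2. The positions may be taken independent and uniform. Indeed $k^2\le\mathcal C$, so independent positions are distinct with probability at least $\frac12$, and conditioning on this at most doubles any failure probability. Let $Q_1',\dots,Q_k'$ be an independent copy. Only $O(\mathcal C)$ values of $t$ have $\tau_t\ge a$, so union bounds over $t$ are allowed.

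Call $Q$ and $Q'$ *close* if $\operatorname{rank}(Q+Q')<d$. Let $G_0$ be $G$ with the entries of close pairs, including the diagonal, set to zero.

At most a fraction $1/N$ of any coset is close to a given $Q$. If $m-2r\ge d$, only $Q$ itself is close. Otherwise $r\ge2d+1$, and at most $N^{2d}$ matrices are close. Lemma 2 and the Schur test therefore give
$$\|G_0\|\le4\mathcal C/N,\qquad|G_0(Q,Q')|\le\theta_0:=m^{-5/2}+3N^{-1/5}.$$
Note that $\theta_0L\to0$ as $m\to\infty$. By the scalar case of (T1), w.o.p.
$$\nu_Q:=\sum_j|G_0(Q,Q_j)|^2=O(k/N+\theta_0^2L)\quad\text{for all }Q.\tag{9}$$

The first step follows Tropp's method for random subdictionaries [19].

**Lemma 5.** Fix $\epsilon>0$. W.o.p. the matrix $\big(G_0(X_i,X_j)\big)$, indexed by $2k$ independent uniform elements of $\mathcal D$, has norm at most $\epsilon$.

*Proof.* By (T2) it suffices to bound $\big(G_0(X_i,X_j')\big)$, whose diagonal has norm at most $\theta_0$. Let $E$ be the $2k\times\mathcal C$ matrix with rows $G_0(X_i,\cdot)$. These rows have squared norm at most $4\mathcal C/N$, and $\mathbb E\,E^\dagger E=2kG_0^2/\mathcal C$. So (T1) gives $\|E\|^2=O(\mathcal CL/N)$. The squared column norms of $E$ obey the bound in (9).

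The decoupled matrix consists of $2k$ independent uniform columns of $E$. Conditionally on $E$, (T1) bounds its squared norm by
$$O\big(k\|E\|^2/\mathcal C+L(k/N+\theta_0^2L)\big)=O(c+\theta_0^2L^2).\qquad\blacksquare$$

Next comes an auxiliary iteration that is bounded for every choice of positions and noise. Put $M=\big(G_0(Q_j,Q_l)\big)$, $M'=\big(G_0(Q_j,Q_l')\big)$ and $\xi_j=\psi_{Q_j}^\dagger u$. The function $\operatorname{clip}_t(w)=w-\eta_{\tau_t/20}(w)$ equals $w$ for $|w|\le0.03\tau_t$, and its modulus never exceeds $0.05\tau_t$. Define $h^0=(\alpha_1,\dots,\alpha_k)$ and
$$h_j^{t+1}=\Theta_{t,j}\big((Mh^t+\xi)_j\big),\qquad\Theta_{t,j}(w)=\alpha_j-\eta_{\tau_t}\big(\alpha_j+\operatorname{clip}_t(w)\big).$$
Then $\|h^t\|_\infty\le\tau_t$ always. As a map of $\mathbb R^2$, $\Theta_{t,j}$ has first derivative at most $\Lambda$ and second derivative at most $\Lambda/\tau_t$, for an absolute constant $\Lambda\ge1$. Fix $\epsilon=1/(1000\Lambda)$.

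Let $h^{t,i}$ be the iterate obtained when $Q_i'$ replaces $Q_i$. Let $D^t$ be the matrix whose $i$th column is $h^{t,i}-h^t$. Replacing one sample at a time is familiar from algorithmic stability [20]. Here all $k$ replacements are controlled together in operator norm.

**Lemma 6.** If $\|M\|,\|M'\|\le\epsilon$, then $\|D^t\|\le3\tau_t$ for every $u$ and $t$, and $h^t$ is a $2\Lambda$-Lipschitz function of $\xi$.

*Proof.* The Lipschitz constants satisfy $\ell_0=0$ and $\ell_{t+1}\le\Lambda(\epsilon\ell_t+1)$, which gives the second claim.

For the first claim, use induction from $D^0=0$. For $j\ne i$, replacing $Q_i$ changes the argument of $\Theta_{t,j}$ by
$$Y_{ji}=(MD^t)_{ji}+(M'-M)_{ji}\,h_i^{t,i}.$$
Set $Y_{ii}=0$. Deleting a diagonal at most doubles the norm, so $\|Y\|\le2(3\epsilon+2\epsilon)\tau_t=10\epsilon\tau_t$.

By Taylor's theorem, the off-diagonal part of $D^{t+1}$ is $\Delta_1Y+\Delta_2\overline Y+E$. Here $\Delta_1,\Delta_2$ are diagonal with norm at most $\Lambda$, and $|E_{ji}|\le\Lambda|Y_{ji}|^2/\tau_t$. Every row sum and column sum of $(|Y_{ji}|^2)$ is at most $\|Y\|^2$, so the Schur test gives $\|E\|\le\Lambda\|Y\|^2/\tau_t$. The diagonal entries of $D^{t+1}$ have modulus at most $2\tau_{t+1}$. Hence
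$$\|D^{t+1}\|\le2\tau_{t+1}+(20\epsilon+100\epsilon^2)\Lambda\tau_t\le3\tau_{t+1}.\qquad\blacksquare$$

The next lemma shows that $h^t$ obeys Bernstein's inequality as though it were independent of the positions.

**Lemma 7.** Let $g:\mathcal D\to\mathbb C$ be fixed, with $|g|\le\theta$, mean square at most $4/N$, and mean of modulus at most $\mu$ on every coset. If $\tau_t\ge a$, then w.o.p.
$$\frac1{\tau_t}\Big|\sum_jg(Q_j)h_j^t\Big|\le k\mu+O\big(\sqrt{kL/N}+\theta L\big).$$

*Proof.* *The mean.* For $P\in H$, the substitution $Q_j\to Q_j+P$ for all $j$, together with $u\to\chi_Pu$, preserves the joint law. It fixes $M$ and $\xi$, and hence $h^t$. Averaging over $P$ gives $|\mathbb E\sum_jg(Q_j)h_j^t|\le k\mu\tau_t$.

Let $Z$ be the real or imaginary part of $\tau_t^{-1}\sum_jg(Q_j)h_j^t$, and put $v=k/N+\theta^2L$. It remains to show that w.o.p. $|Z-\mathbb EZ|=O(\sqrt{vL})$.

Write $\mathbf g=(g(Q_j))_j$ and $\mathbf g'=(g(Q_j'))_j$. Fix $A$. By (T1), Lemma 2(b) and Lemma 5, outside an event of probability at most $\mathcal C^{-A-5}$ that does not depend on $u$,
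$$\|M\|,\|M'\|\le\epsilon,\qquad\|\mathbf g\|^2+\|\mathbf g'\|^2=O(v),\qquad\|\Psi_S\|^2=O(L).\tag{10}$$

*The noise.* Under (10), Lemmas 3 and 6 show that $Z$ is Lipschitz in the underlying Gaussian vector, with constant $O(\sqrt{vL}\,\sigma/a)=O(\sqrt v)$. So w.o.p. $Z$ is within $O(\sqrt{vL})$ of $Z_0=\mathbb E_uZ$.

*The positions.* Replacing $Q_i$ changes $\sum_jg(Q_j)h_j^t$ by
$$(\mathbf g^\top D^t)_i+(\mathbf g_i'-\mathbf g_i)h_i^{t,i}.$$
Under (10), Lemma 6 and Jensen's inequality give $\Gamma(Z_0)\le(4\|\mathbf g\|+\|\mathbf g'\|)^2\le V$, for a deterministic $V$ with $v\le V=O(v)$. In all cases $\Gamma(Z_0)\le4k^3\theta^2\le\mathcal C^2V$. Thus (T3) gives $\operatorname{Var}Z_0\le V$.

Put $w_0=(A+3)\sqrt{VL}$ and $W=\min\{(Z_0-\mathbb EZ_0)_+,w_0\}$. Then $\mathbb EW\le\sqrt V$ and $\Gamma(W)\le\Gamma(Z_0)$. For $0\le\lambda\le\lambda_0:=\sqrt{L/V}$, the bounds $1\le e^{\lambda W}\le\mathcal C^{A+3}$ hold. Splitting (T3) according to whether (10) holds gives
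$$\operatorname{Ent}(e^{\lambda W})\le\lambda^2\big(V\,\mathbb Ee^{\lambda W}+V\big)\le2V\lambda^2\,\mathbb Ee^{\lambda W}.$$
This says that the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda W}$ is at most $2V$. Integrating,
$$\log\mathbb Ee^{\lambda_0W}\le\lambda_0\sqrt V+2V\lambda_0^2\le3L.$$
Markov's inequality gives $\Pr[Z_0-\mathbb EZ_0\ge w_0]\le\mathcal C^{-A}$. The same argument applies to $-Z_0$. $\blacksquare$

*Proof of Theorem 2.* *Interference at an arbitrary index.* For $Q\in\mathcal D$ and $\theta>0$, let $g$ be $G_0(Q,\cdot)$ with its values of modulus above $\theta$ set to zero. By Lemma 2(c) and the count of close indices, the coset means of $g$ have modulus at most $1/N+4/(N\theta)$. The removed values contribute at most $\tau_t\nu_Q/\theta$ to the sum below. So Lemma 7 gives
$$\frac1{\tau_t}\Big|\sum_jG_0(Q,Q_j)h_j^t\Big|=O\Big(\frac{k/N+\nu_Q}\theta+\sqrt{kL/N}+\theta L\Big).$$
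W.o.p. this holds for all $Q$, all relevant $t$, and all powers of two $\theta\in[1/N,N]$. Choose $\theta$ within a factor two of $\sqrt{(k/N+\nu_Q)/L}$. Together with (9) and (1), this yields
$$\Big|\sum_jG_0(Q,Q_j)h_j^t\Big|=O\big(\tau_t\sqrt{L(k/N+\nu_Q)}\big)\le0.005\,\tau_t.\tag{11}$$

*Interference on the support.* W.o.p. (11) also holds for each of the $k$ configurations in which one position is replaced. Apply it to the $j$th of these with $Q=Q_j$. The sum in question is $(Mh^{t,j})_j+G_0(Q_j,Q_j')h_j^{t,j}$, and $(Mh^{t,j})_j=(Mh^t)_j+(MD^t)_{jj}$. By Lemmas 5 and 6,
$$|(Mh^t)_j|\le(0.005+\theta_0+3\epsilon)\tau_t\le0.01\,\tau_t.\tag{12}$$

*Proof of (R1) and (R2).* Suppose the support is separated. Then $M=\Psi_S^\dagger\Psi_S-I$, which gives (R1), and each $Q$ is close to at most one $Q_j$.

Assume inductively that $z^t$ is supported in $S$ and that $\alpha-z^t=h^t$ there. At $Q_j$, the argument of the threshold in (6) is $\alpha_j+(Mh^t+\xi)_j$. By (3) and (12) the clipping is inactive, so $\alpha-z^{t+1}=h^{t+1}$ on $S$. For $Q\notin S$, Lemma 2(a), (11) and (3) give
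$$|F_t(Q)|\le\big(2^{-1/2}+3N^{-1/5}+0.005+0.01\big)\tau_t\le0.73\,\tau_t.$$
Hence $z_Q^{t+1}=0$. This completes the induction and proves (R2).

*Proof of (R3).* Put $\bar\nu_Q=\sum_j|G(Q,Q_j)|^2$. The close term in $F_t(Q)$, if there is one, has modulus at most $\tau_t\sqrt{\bar\nu_Q}$. By (11), (3) and (1),
$$|F_t(Q)|^2=O\big(\tau_t^2L\,(K/N+\bar\nu_Q)\big)\quad\text{for all }Q.$$
A coset $J$ has $N^r$ elements, so
$$\big\||F_t|^2\big\|_{\ell_r(J)}=O\big(\tau_t^2L\,(K+\|\bar\nu\|_{\ell_r(J)})\big).\tag{13}$$
By Lemma 2(c), $\bar\nu$ is a sum of $k$ independent vectors of $\ell_r(J)$ norm at most $4N^{1/4}$, and $\|\mathbb E\bar\nu\|_{\ell_r(J)}\le4k$. For $r\ge2$, (T4) gives w.o.p.
$$\|\bar\nu\|_{\ell_r(J)}\le4k+O\big(N^{1/4}\sqrt{rkL}\big)=O(k+L^2\sqrt N).$$
For $r=1$, the mean square bound gives $\|\bar\nu\|_{\ell_1(J)}\le4k$ directly. Raising (13) to the power $r$ proves (R3) for a suitable $c_1$. $\blacksquare$

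## VI. Limits of Noise Resilience

A standard application of Fano's inequality shows that condition (1) has the right form.

**Proposition 2.** Let $m$ be large, $k\le N$, $\sigma_d=0$ and all $\alpha_j=a$, and let $e$ be circular complex Gaussian. If some decoder finds $S$ with probability at least $\frac12$, then
$$\frac{kL}{5N}\le\log\Big(1+\frac{ka^2}{N\sigma^2}\Big).$$

*Proof.* Each coordinate of $\Phi\alpha$ has variance at most $ka^2/N$, because sampling without replacement does not increase variance. Hence $I(S;f)\le N\log(1+ka^2/(N\sigma^2))$. Fano's inequality and $k\le\sqrt{\mathcal C}$ give
$$I(S;f)\ge\tfrac12\log\tbinom{\mathcal C}k-\log2\ge kL/4-\log2\ge kL/5.\qquad\blacksquare$$

Write $a^2=\gamma\sigma^2L$. The proposition forces $\gamma\ge\frac15$ and $kL/N=O(\log(2+\gamma))$. So the noise level allowed by (1) is optimal up to a constant, and at that noise level the sparsity is optimal up to a constant as well.

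The proposition also shows that the main theorem of [1] needs correction. For $k=1$ and fixed $r$, its hypotheses permit $\sigma=a\sqrt N/(36\cdot4^rL)$, and then $\gamma\to0$. They also permit $kL/N\asymp\gamma\asymp\sqrt L$. No decoder succeeds in either case. The corrected hypotheses in the form of [5], namely $\|\alpha\|^2/a^2\lesssim N/(4^rL)$ and $a^2\gtrsim\sigma^2L$, imply (1) up to constants.

## VII. Conclusion

The Reed-Muller sieve can be decoded beyond sparsity $\sqrt N$ without examining every column. At load $N^\kappa$, $\frac12\le\kappa<1$, the exponent of $\mathcal C$ in the running time is $(1+\kappa r)/(1+r)$, and it is $\kappa^2$ for the full second order code. The guarantee covers every $r\ge1$ and fixed signal entries, at a load that is optimal up to constants.

The saving ceases to be a power of $\mathcal C$ as the load approaches $N/\log\mathcal C$, and below $\sqrt N$ shift-and-multiply remains faster where it applies. It remains open whether a noise-resilient decoder can pass $\sqrt N$ in time polynomial in $N$, uniformly in $r$.
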